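# Minimax Regret of Parametric Policies for Online Markov Decision Processes with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

We study online Markov decision processes (MDPs) in which the reward function changes arbitrarily and the agent competes with the best policy in an $N$-dimensional parametric class. Ma, Zhao, Hatano, and Sugiyama (2016) bounded the regret of online policy gradient when the expected average reward is concave and the policy is Lipschitz in its parameter. In this letter, we determine the minimax regret of their problem up to universal constants. Let $\tau$ be the mixing time, and let $\lambda$ be the product of $\tau$, the Lipschitz constant, and the diameter of the parameter set. The minimax regret over $T$ steps is of order $\min\{T,\min(\lambda,1)\sqrt{\tau NT}\}$, so the Lipschitz assumption can be dropped altogether. We also determine the minimax regret without concavity, and that of algorithms that choose their parameters deterministically. For large $\lambda$ and $T$, no such algorithm, including online policy gradient, is optimal.

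## 1 Introduction

In an online MDP, an agent controls a system with known Markovian dynamics while the reward function changes from step to step (Even-Dar, Kakade, & Mansour, 2009). Its regret is the reward lost against the best fixed policy over $T$ steps. When states and actions are continuous, a natural benchmark is a parametric class of policies.

Ma et al. (2016) analyzed the online policy gradient (OPG) algorithm in this setting. Suppose that the parameter set has dimension $N$ and diameter $F$, every policy has mixing time $\tau$, the policy is $C_1$-Lipschitz in its parameter, and the expected average reward is concave. Their main theorem bounds the regret by a quantity of order

$$(F^2+\tau C_1N+\tau^3C_1^2N)\sqrt T+\tau. \tag{1.1}$$

They left the nonconcave case open. Throughout, we write

$$\lambda=\tau C_1F .$$

By the arithmetic-geometric mean inequality, expression 1.1 is at least $2\lambda\sqrt{\tau NT}$.

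Two other lines of work give the best bounds we know for this problem. The first is online convex optimization with memory (Anava, Hazan, & Mannor, 2015; Kumar, Dean, & Kleinberg, 2023). Tuning the step size to the length of the memory, as is done there, yields $O(\lambda\sqrt{\tau NT})$. Kumar et al. also prove a lower bound, but their losses need not come from an MDP with rewards in $[0,1]$.

The second is the algorithm of Abbasi-Yadkori, Bartlett, Kanade, Seldin, and Szepesvári (2013), which runs a rarely switching expert algorithm on a cover of the policy class. It needs no concavity and allows changing transitions. For large $T$, their argument gives $O(\tau^2\sqrt{NT\log T})$ here. A sharper account of the cost of a switch lowers $\tau^2$ to $\sqrt\tau$, but the logarithm and the Lipschitz assumption remain.

Other results do not close the gap. The rarely switching convex optimization method of Agarwal, Kale, Singh, and Thakurta (2023) has regret proportional to the Lipschitz constant. The bounds of Dick, György, and Szepesvári (2014) and Rivera Cardoso, Wang, and Xu (2019) are for finite spaces. The recent minimax results of Li and Tsuchiya (2026) and Zhang (2026) concern finite episodic MDPs.

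In this letter, we prove the following rates for $T\ge8\tau$. Each has upper and lower bounds that match up to universal constants in all of $T,N,\tau,C_1$, and $F$.

| Setting | Minimax regret |
|---|---|
| Concave (theorem 1) | $\min\{T,\ \min(\lambda,1)\sqrt{\tau NT}\}$ |
| Concave, deterministic parameters (theorem 2) | $\min\{T,\ \min(\lambda,\sqrt\lambda)\sqrt{\tau NT},\ (\tau N)^{1/3}T^{2/3}\}$ |
| Nonconcave (theorem 3) | $\min(\lambda\sqrt N,1)\cdot\min\{T,\ \sqrt{\tau NT\log(2+\lambda\sqrt N)}\}$ |

For $\lambda\ge1$, theorem 1 improves expression 1.1 by a factor of order at least $\lambda$. It remains valid for $C_1=\infty$. Theorem 2 shows that the full improvement requires randomizing the parameter. Theorem 3 gives regret $O(\sqrt T)$ without concavity and without a factor $\log T$. These results concern regret only: our new algorithms take time exponential in $N$.

The upper bounds use chaining (Cesa-Bianchi & Lugosi, 1999; Cesa-Bianchi, Gaillard, Gentile, & Gerchinovitz, 2017). In our tree, a parent is never much worse than its descendants, although it may be much better. We show that this one-sided relation suffices to pay for policy changes at every scale. Other borrowed ideas are credited where they are used.

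Section 2 defines the problem, and section 3 presents the algorithms. Sections 4 and 5 analyze the regret with and without concavity, and section 6 proves the lower bounds. The lemmas are proved in the appendixes.

## 2 Online Markov Decision Process

A *model* consists of the following objects, all known to the agent:

- A state space $S$ and an action space $A$, which are Borel subsets of Euclidean spaces.
- An initial distribution $d_1$ and a transition kernel $p(\cdot|s,a)$.
- Policies $\pi(\cdot|s;\theta)$ indexed by a nonempty convex compact set $\Theta\subset\mathbb R^N$ of Euclidean diameter at most $F$, where $F>0$.

Measurable reward functions $r_1,\dots,r_T$ are fixed in advance. At step $t$, the agent observes $s_t$, takes an action $a_t$, and then observes the whole function $r_t$.

An *algorithm* is any rule that chooses $a_t$ from the past observations and private randomness. It is *parametric* if it draws $a_t$ from $\pi(\cdot|s_t;\theta_t)$, where $\theta_t\in\Theta$ depends only on $r_1,\dots,r_{t-1}$ and an independent random seed. It is *deterministic* if it is parametric and uses no seed. OPG with exact gradients is deterministic in this sense.

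Let $R_{\mathcal A}(T)$ and $R_\theta(T)$ be the expectations of $\sum_{t=1}^Tr_t(s_t,a_t)$ under an algorithm $\mathcal A$ and under a fixed parameter $\theta$. The regret is

$$L_{\mathcal A}(T)=\sup_{\theta\in\Theta}R_\theta(T)-R_{\mathcal A}(T).$$

Let $P_\theta$ be the state transition kernel under $\theta$, and let $d_\theta$ be its stationary distribution. It exists and is unique by assumption 1 below and the contraction principle. The expected average reward is

$$\rho_t(\theta)=\mathbb E_{s\sim d_\theta,\ a\sim\pi(\cdot|s;\theta)}[r_t(s,a)].$$

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $L_1$ norm of a vector or signed measure, and $\mathrm{TV}(d,d')=\frac12\|d-d'\|_1$. The symbols $\gtrsim$ and $\asymp$ hide only universal positive constants.

## 3 Policy Chaining Algorithms

Our two algorithms receive losses $\ell_t:\Theta\to[0,1]$, which section 4 obtains by rescaling $-\rho_t$. They rely on the following condition, for a known $\beta\ge1$:

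$$\ell_t\big((1-\delta)\theta+\delta\theta'\big)\le\ell_t(\theta)+\beta\delta\qquad\text{for all }\theta,\theta'\in\Theta,\ \delta\in[0,1]. \tag{3.1}$$

Every convex loss with values in $[0,1]$ satisfies this with $\beta=1$, however steep it is. Shrinking the domain toward a comparator in this way is familiar from Blum and Kalai (1999).

### 3.1 Policy Tree

Put $\Lambda=N\log(32\beta)$. The following lemma is proved in appendix A.

**Lemma 1.** *For every integer $J\ge1$, there are a finite set $U\subset\Theta$ and successively finer partitions $\mathcal C_0=\{U\},\mathcal C_1,\dots,\mathcal C_J$ of $U$ with the following properties. The cells of $\mathcal C_J$ are singletons, and $\log|\mathcal C_j|\le j\Lambda$. Every loss sequence satisfying condition 3.1 obeys*

$$\min_{u\in U}\sum_t\ell_t(u)\le\inf_{\theta\in\Theta}\sum_t\ell_t(\theta)+4^{-J}T \tag{3.2}$$

*and, for all $1\le j\le J$ and $c\in\mathcal C_{j-1}$,*

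$$\min_{u\in c}\sum_t\ell_t(u)-\sum_t\min_{u\in c}\ell_t(u)\le\tfrac{16}3\,4^{-j}T. \tag{3.3}$$

We regard the cells, labeled by their levels, as the nodes of a tree. The children of $c\in\mathcal C_{j-1}$ are the cells of $\mathcal C_j$ inside $c$.

Both algorithms take a parameter $K\ge1$, which sets the price of moving. If $T<16K\Lambda$, they keep one arbitrary parameter throughout. Otherwise, they use the tree whose depth $J\ge1$ satisfies

$$\tfrac14\sqrt{T/(K\Lambda)}<2^J\le\tfrac12\sqrt{T/(K\Lambda)}. \tag{3.4}$$

We write $\epsilon_j=2^{j-J}$.

### 3.2 Lazy Policy Chaining

In lazy policy chaining (LPC), each internal node $c$ keeps a distribution $q_t(\cdot|c)$ on its children, which is initially uniform. Descending from the root according to these distributions defines a distribution $q_t$ on $U$.

- Draw $\theta_1\sim q_1$, and set $\eta_j=\epsilon_j/(16K)$.
- For $t=1,\dots,T$:
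  1. Act with $\theta_t$, observe $\ell_t$, and set $x_t(\{u\})=\ell_t(u)$ at the leaves.
  2. For $j=J,\dots,1$ and each $c\in\mathcal C_{j-1}$, with $c'$ ranging over its children, set
  $$q_{t+1}(c'|c)\propto q_t(c'|c)\,e^{-\eta_jx_t(c')},$$
  $$x_t(c)=\sum_{c'}q_t(c'|c)\,x_t(c')+2K\,\mathrm{TV}\big(q_t(\cdot|c),q_{t+1}(\cdot|c)\big).$$
  3. Keep $\theta_{t+1}=\theta_t$ with probability $\min\{1,q_{t+1}(\theta_t)/q_t(\theta_t)\}$. Otherwise, draw $\theta_{t+1}$ in proportion to $(q_{t+1}-q_t)_+$.

Step 3 is a maximal coupling. Hence $\theta_t\sim q_t$, and a switch has probability $\mathrm{TV}(q_t,q_{t+1})$. Lazy sampling of exponential weights follows Geulen, Vöcking, and Winkler (2010). Including a subtree's movement in the cost seen by its parent is an idea from metrical task systems (Bartal, Blum, Burch, & Tomkins, 1997).

### 3.3 Averaged Policy Chaining

Averaged policy chaining (APC) is a deterministic algorithm for convex losses. It uses $\beta=1$ and a further parameter $\gamma\ge0$.

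For a distribution $q$ on $U$, let $\bar\theta(q)$ be its mean and $q^j$ the induced distribution on $\mathcal C_j$. Define

$$B(q,q')=\sum_{j=1}^J\frac{4K}{\epsilon_j}\,\mathrm{KL}(q^j\,\|\,q'^j)+\gamma\,\|\bar\theta(q)-\bar\theta(q')\|^2 .$$

Let $b_{t,j}(u)$ be the minimum of $\ell_t$ over the level-$j$ cell containing $u$, and put

$$y_{t,j}=b_{t,j}-b_{t,j-1}\in[0,1],\qquad\tilde\ell_t=\ell_t+\sum_{j=1}^J\epsilon_j\,y_{t,j}.$$

APC starts from the same $q_1$ as LPC, acts with $\theta_t=\bar\theta(q_t)$, and updates

$$q_{t+1}=\arg\min_q\ \langle\tilde\ell_t,q\rangle+B(q,q_t). \tag{3.5}$$

This is mirror descent with a multiscale entropy, as in Bubeck, Cohen, Lee, and Lee (2019), and with a loss correction in the spirit of Steinhardt and Liang (2014). The quadratic term slows the mean, which is needed for the optimal dependence on $N$.

## 4 Regret Analysis with Concavity

### 4.1 Assumptions

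We use the four assumptions of Ma et al. (2016).

**Assumption 1.** There is $\tau\ge1$ such that $\|dP_\theta-d'P_\theta\|_1\le e^{-1/\tau}\|d-d'\|_1$ for all $\theta\in\Theta$ and all state distributions $d,d'$.

This is the standard form of the condition of Even-Dar et al. (2009). The display in Ma et al. puts the absolute value inside both integrals, which we read as a misprint. If the inequality holds for some $\tau<1$, it also holds for $\tau=1$.

**Assumption 2.** For some $C_1\in(0,\infty]$, we have $\|\pi(\cdot|s;\theta)-\pi(\cdot|s;\theta')\|_1\le C_1\|\theta-\theta'\|_1$ for all $s\in S$ and $\theta,\theta'\in\Theta$.

We use the convention $\infty\cdot0=0$. The value $C_1=\infty$ therefore imposes no restriction.

**Assumption 3.** Every $r_t$ takes values in $[0,1]$.

**Assumption 4.** Every $\rho_t$ is concave on $\Theta$.

For given $N,F,\tau$, and $C_1$, define

$$L^*_{\rm con}(T)=\sup_{\text{model}}\ \inf_{\mathcal A}\ \sup_{r_1,\dots,r_T}L_{\mathcal A}(T),$$

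where the model satisfies assumptions 1 and 2 and the rewards satisfy assumptions 3 and 4. Define $L^*_{\rm det}(T)$ in the same way, with the infimum restricted to deterministic algorithms.

### 4.2 Minimax Regret with Concavity

**Theorem 1.** *Under assumptions 1 to 4, for every $T\ge\tau$ there is a parametric algorithm with*

$$L_{\mathcal A}(T)\le\min\{17\lambda,\,103\}\sqrt{\tau NT}.$$

*Moreover, for $T\ge8\tau$,*

$$L^*_{\rm con}(T)\asymp\min\big\{T,\ \min(\lambda,1)\sqrt{\tau NT}\big\}.$$

The lower bound is proved in section 6.2. For the upper bound, put

$$G=2\tau C_1\sqrt N,\qquad D(\theta,\theta')=\min\{1,G\|\theta-\theta'\|\},\qquad\omega=\min\{1,GF\}.$$

Then $GF=2\lambda\sqrt N$ and $D\le\omega$. The next lemma refines the regret decomposition of Even-Dar et al. (2009). It is proved in appendix B.

**Lemma 2.** *Under assumptions 1 to 3, $|\rho_t(\theta)-\rho_t(\theta')|\le D(\theta,\theta')$. Every parametric algorithm satisfies $L_{\mathcal A}(T)\le\omega T$ and*

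$$L_{\mathcal A}(T)\le\sup_{\theta}\mathbb E\Big[\sum_{t=1}^T\big(\rho_t(\theta)-\rho_t(\theta_t)\big)+2\tau\sum_{t<T}D(\theta_t,\theta_{t+1})\Big]+6\tau\omega. \tag{4.1}$$

We give the algorithms of section 3 the losses

$$\ell_t=\big(\sup\nolimits_\Theta\rho_t-\rho_t\big)/\omega,$$

which lie in $[0,1]$ by lemma 2. The following bound is proved in appendix C.

**Lemma 3.** *Under condition 3.1, LPC satisfies*

$$\mathbb E\Big[\sum_t\ell_t(\theta_t)+2K\sum_{t<T}\mathbf 1\{\theta_{t+1}\ne\theta_t\}\Big]-\inf_\theta\sum_t\ell_t(\theta)\le52\sqrt{K\Lambda T}.$$

Since $D(\theta,\theta')\le\omega\mathbf 1\{\theta\neq\theta'\}$, lemmas 2 and 3 show that LPC with $K=\tau$ has

$$L_{\mathcal A}(T)\le\omega\Big(52\sqrt{\tau NT\log(32\beta)}+6\tau\Big). \tag{4.2}$$

Under assumption 4 we take $\beta=1$. For $T\ge\tau$, the right side is then at most $103\sqrt{\tau NT}$.

The other half of the upper bound is the standard step-size tuning for problems with memory. Let $C_1<\infty$. The function $v\mapsto\max_\theta\{\rho_t(\theta)-G\|v-\theta\|\}$ is a concave $G$-Lipschitz extension of $\rho_t$ to $\mathbb R^N$. Hence $\rho_t$ has a supergradient of norm at most $G$ at every point of $\Theta$.

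Run OPG with these supergradients and a constant step size $\eta$. By Zinkevich (2003), the first sum in equation 4.1 is at most $F^2/(2\eta)+\eta G^2T/2$. Each step has length at most $\eta G$. With $\eta=F/(G\sqrt{5\tau T})$, we obtain

$$L_{\mathcal A}(T)\le\frac{F^2}{2\eta}+\frac52\tau\eta G^2T+6\tau GF\le(\sqrt5+6)\,GF\sqrt{\tau T}\le17\lambda\sqrt{\tau NT}. \tag{4.3}$$

Choosing the better of the two algorithms proves the upper bound in theorem 1.

### 4.3 Minimax Regret of Deterministic Algorithms

**Theorem 2.** *For $T\ge8\tau$,*

$$L^*_{\rm det}(T)\asymp\min\big\{T,\ \min(\lambda,\sqrt\lambda)\sqrt{\tau NT},\ (\tau N)^{1/3}T^{2/3}\big\}.$$

Thus, without assumption 2, deterministic algorithms have minimax regret of order $T^{2/3}$, whereas LPC attains $\sqrt T$. The lower bound is proved in section 6.3. The upper bound uses the following lemma, proved in appendix D.

**Lemma 4.** *For convex losses with values in $[0,1]$, APC satisfies*

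$$\sum_t\ell_t(\theta_t)+K\gamma\sum_{t<T}\|\theta_{t+1}-\theta_t\|^2-\inf_\theta\sum_t\ell_t(\theta)\le60\sqrt{KNT}+\gamma F^2.$$

The bound $T$ is trivial, and equation 4.3 gives the term $\lambda\sqrt{\tau NT}$.

For the term with $\sqrt\lambda$, let $1\le\lambda<\infty$, so that $\omega=1$. Take $K=\tau\lambda$ and $\gamma=(\tau G/F)\sqrt{T/K}$. We have

$$2\tau D(\theta_t,\theta_{t+1})\le K\gamma\|\theta_{t+1}-\theta_t\|^2+\frac{\tau^2G^2}{K\gamma}.$$

Lemmas 2 and 4 therefore give

$$L_{\mathcal A}(T)\le60\sqrt{KNT}+2\tau GF\sqrt{T/K}+6\tau\le70\sqrt{\lambda\tau NT}.$$

For the last term, we may assume $T\ge\tau N$, since otherwise that term exceeds $T$. Put $M_0=(\tau^2T/N)^{1/3}\in[1,T]$ and $M=\lceil M_0\rceil$. Hold the parameter fixed on blocks of $M$ steps, and run APC with $K=1$ and $\gamma=0$ on the block losses $M^{-1}\sum_{t\in\text{block}}\ell_t$. There are at most $2T/M$ blocks and at most $T/M$ switches, so

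$$L_{\mathcal A}(T)\le60\sqrt{2NTM}+2\tau T/M+6\tau\le128\,(\tau N)^{1/3}T^{2/3}.$$

## 5 Regret Analysis without Concavity

Define $L^*(T)$ as we defined $L^*_{\rm con}(T)$, but without assumption 4.

**Theorem 3.** *For $T\ge8\tau$,*

$$L^*(T)\asymp\min(\lambda\sqrt N,1)\cdot\min\Big\{T,\ \sqrt{\tau NT\log(2+\lambda\sqrt N)}\Big\}.$$

The lower bound is proved in section 6.4. The upper bound is trivial for $C_1=\infty$. Otherwise, lemma 2 shows that $\ell_t$ is $(G/\omega)$-Lipschitz, so condition 3.1 holds with

$$\beta=GF/\omega=\max\{1,2\lambda\sqrt N\}.$$

We have $32\beta\le(2+\lambda\sqrt N)^5$ and $\omega\le2\min(\lambda\sqrt N,1)$. The upper bound now follows from equation 4.2 and $L_{\mathcal A}(T)\le\omega T$.

Theorems 1 and 3 show that either one of assumptions 2 and 4 suffices for regret $O(\sqrt T)$. If both are dropped, the minimax regret is linear.

None of the three rates requires knowing $T$. Restart on epochs of lengths $2^i\lceil\tau\rceil$, and pad the last epoch with constant rewards for the analysis. The supremum in equation 4.1 is at most the sum of its values on the epochs, plus $2\tau\omega$ per restart. The restart cost is at most a constant times our bound for the epoch, and these bounds sum geometrically.

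## 6 Lower Bounds

The minimax values are nondecreasing in $C_1$, so it suffices to treat $C_1<\infty$ and then take a limit. Throughout this section, $T\ge8\tau$.

### 6.1 A Delay-Line MDP

Let $m=\lfloor\tau\rfloor$ and $n=\lfloor T/m\rfloor-3$. Then $m\ge\tau/2$ and $T/2\le mn\le T$.

An action is either a *symbol* from a set $Z$ or a blank. A state consists of $3m$ cells, each holding an action or the mark $*$. Initially, all cells hold $*$. With probability $e^{-1/\tau}$, a transition inserts the current action, shifts the other entries, and drops the oldest. Otherwise, it resets every cell to $*$. The reset ensures assumption 1.

In every state, policy $\theta$ draws a symbol from a distribution $\nu_\theta$ with probability $1/m$ and plays the blank otherwise. Since $mC_1\ge\lambda/(2F)$, assumption 2 holds if

$$\|\nu_\theta-\nu_{\theta'}\|_1\le\frac{\lambda}{2F}\|\theta-\theta'\|_1. \tag{6.1}$$

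For $b\ge0$, let $I_b=\{(b+1)m+1,\dots,(b+2)m\}$. Fix $1\le b\le n$ and $t\in I_{b+1}$. If $s_t$ contains no $*$, then it records all the actions taken in $I_{b-1}$ and $I_b$. Call it *readable* if, in addition, each of these two blocks contains exactly one symbol. Denote the times of the two symbols by $i'\in I_{b-1}$ and $i\in I_b$, and the symbols themselves by $\xi'$ and $\xi$.

On readable states, the reward at time $t$ is

$$r_t=\tfrac12+\tfrac12f_b(i',i,\xi',\xi),$$

for a function $f_b$ with $|f_b|\le1$ to be chosen. All other rewards equal $1/2$.

Under any fixed parameter sequence, $s_t$ is readable with probability

$$p_0=e^{-3m/\tau}(1-1/m)^{2(m-1)}\ge e^{-5},$$

where $0^0=1$. Given readability, $i'$ and $i$ are independent and uniform on their blocks. Given these times, $\xi'\sim\nu_{\theta_{i'}}$ and $\xi\sim\nu_{\theta_i}$ are independent. With $\mathbb Ef_b$ taken under this conditional law,

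$$\mathbb E\,r_t=\tfrac12+\tfrac{p_0}2\,\mathbb Ef_b. \tag{6.2}$$

For $t>3m$, the state is a fixed function of the last $3m$ actions and reset coins. Under a constant parameter $\theta$, it is therefore stationary, and equation 6.2 equals $\rho_t(\theta)$.

The next lemma, proved in appendix E, uses one random sign per block, as in Weinberger and Ordentlich (2002) and Kumar et al. (2023).

**Lemma 5.** *Let $1\le k\le n$, $Z\subset[-1,1]^k$, and $\alpha>0$. Suppose that for each $z\in\{-1,1\}^k$, some $\nu_\theta$ has mean $\alpha z$. Then for every algorithm there are functions $f_b$, each equal to plus or minus a coordinate of $\xi$, such that $L_{\mathcal A}(T)\gtrsim\alpha m\sqrt{kn}$.*

We also use the following theorem of Kashin (1977). There is a universal $c_0\in(0,1]$ such that every $\mathbb R^N$ has a subspace $W$ of dimension $N'=\lceil N/2\rceil$ on which $\|v\|_1\ge c_0\sqrt N\|v\|$.

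### 6.2 Lower Bound for Theorem 1

For $k\le N'$, choose orthonormal $v_1,\dots,v_k\in W$ and put

$$\Theta=\Big\{\frac F{2\sqrt k}\sum_{j=1}^ky^{(j)}v_j:\ y\in[-1,1]^k\Big\}.$$

This cube has diameter $F$, and we index its points by $y$. By the choice of $W$, condition 6.1 follows from

$$\|\nu_y-\nu_{y'}\|_1\le\frac{c_0\lambda}4\sqrt{N/k}\,\|y-y'\|. \tag{6.3}$$

For $\alpha\le1/2$, let $\nu_y$ be the law of $k$ independent signs with means $\alpha y^{(j)}$. Bounding the divergence of each coordinate by its $\chi^2$ divergence gives $\mathrm{KL}(\nu_y\|\nu_{y'})\le\frac43\alpha^2\|y-y'\|^2$. By Pinsker's inequality,

$$\|\nu_y-\nu_{y'}\|_1\le2\alpha\|y-y'\|. \tag{6.4}$$

Take $k=\min\{N',n\}$ and $\alpha=\min\{\frac12,\frac{c_0\lambda}8\sqrt{N/k}\}$, so that condition 6.3 holds. The rewards of lemma 5 make every $\rho_t$ affine, so assumption 4 holds as well. The lemma gives

$$L_{\mathcal A}(T)\gtrsim m\min\{\sqrt{kn},\ \lambda\sqrt{Nn}\}\gtrsim\min\{T,\ \sqrt{\tau NT},\ \lambda\sqrt{\tau NT}\}.$$

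### 6.3 Lower Bound for Theorem 2

Put $\mu=c_0\lambda/8$. If $\mu<1$, then $\min(\lambda,\sqrt\lambda)\asymp\min(\lambda,1)$, and theorem 1 gives the claim. If $\mu\ge1$ and $n<2N'$, then $T\le4\tau N$, and theorem 1 gives regret $\gtrsim T$. We therefore assume $\mu\ge1$ and $n\ge2N'$.

We will add a reward term that leaves every $\rho_t$ unchanged but penalizes movement of the parameter. This reduces the problem to the following game, analyzed in appendix F. Its threshold strategy is adapted from Chen, Yu, Lawrence, and Karbasi (2020).

**Lemma 6.** *Let $l\ge2$ and $\mu\ge1$. There is a rule choosing $g_b\in\{-1,0,1\}$ from $z_1,\dots,z_b$ such that, for all $z_1,\dots,z_l\in[-1,1]$,*

$$\Big|\sum_{b=1}^lg_b\Big|-\sum_{b=1}^lg_bz_b+\sum_{b=2}^l\min\{1,\mu|z_b-z_{b-1}|\}\ge\frac1{32}\min\{l^{2/3},\sqrt{\mu l}\}.$$

**The model.** Use the cube of section 6.2 with $k=N'$. A symbol is a pair $\xi=(\zeta,\chi)$ with independent components. The vector $\zeta$ consists of independent signs and has mean $y/2$, and $\chi$ is gaussian with mean $\mu y$ and identity covariance. Equation 6.4 and Pinsker's inequality give

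$$\|\nu_y-\nu_{y'}\|_1\le(1+\mu)\|y-y'\|\le2\mu\|y-y'\|,$$

so condition 6.3 holds.

**The rewards.** Fix a deterministic algorithm, and let $y_t$ be its parameter at time $t$. Define

$$f_b=\tfrac18\langle g_b,\zeta\rangle-\tfrac78\operatorname{sign}\langle y_i-y_{i'},\ \chi-\chi'\rangle,$$

with $\operatorname{sign}0=0$. Here $g_b$ is zero or a signed coordinate vector, chosen below from the parameters used up to the end of $I_b$. Those parameters are determined by the rewards preceding $I_{b+1}$. By induction, this defines a fixed reward sequence, in which the vectors $y_i$ are constants.

Under a constant parameter $y$, the difference $\chi-\chi'$ is symmetric. Hence $\mathbb Ef_b=\langle g_b,y\rangle/16$, and every $\rho_t$ is affine.

Now consider the algorithm itself, and define the metric $\varphi(y,y')=\min\{1,\mu\|y-y'\|\}$. Given $i$ and $i'$, the sign term has mean

$$\operatorname{erf}(\mu\|y_i-y_{i'}\|/2)\ge\tfrac12\varphi(y_i,y_{i'}),$$

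because erf is increasing and concave on $[0,\infty)$ and $\operatorname{erf}(1/2)>1/2$. Put $\psi_b=\mathbb E\,\varphi(y_i,y_{i'})$. Equation 6.2 gives

$$L_{\mathcal A}(T)\ge\frac{p_0m}{32}\Big[\max_y\sum_b\langle g_b,y\rangle-\sum_b\mathbb E_{i\in I_b}\langle g_b,y_i\rangle+7\sum_b\psi_b\Big]. \tag{6.5}$$

**Reduction to the game.** Let $z_b\in[-1,1]^k$ minimize $z\mapsto\mathbb E_{i\in I_b}\varphi(y_i,z)$. Since $i$ and $i'$ are independent, the minimum values for blocks $b-1$ and $b$ are both at most $\psi_b$. The triangle inequality then gives $\varphi(z_b,z_{b-1})\le3\psi_b$.

Also, $|\langle g_b,y_i-z_b\rangle|\le\min\{2,\|y_i-z_b\|\}\le2\varphi(y_i,z_b)$, so

$$\mathbb E_{i\in I_b}\langle g_b,y_i\rangle\le\langle g_b,z_b\rangle+2\psi_b.$$

The bracket in equation 6.5 is therefore at least

$$\max_y\sum_b\langle g_b,y\rangle-\sum_b\langle g_b,z_b\rangle+\sum_b\varphi(z_b,z_{b-1}).$$

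Take $k$ consecutive segments of $l=\lfloor n/k\rfloor\ge2$ indices $b$. In segment $j$, choose $g_b$ along coordinate $j$ by applying lemma 6 to the numbers $z_b^{(j)}$. Set $g_b=0$ on the remaining indices. The contributions of the segments add, so

$$L_{\mathcal A}(T)\gtrsim mk\min\{l^{2/3},\sqrt{\mu l}\}\gtrsim\min\{(\tau N)^{1/3}T^{2/3},\ \sqrt{\lambda\tau NT}\}.$$

### 6.4 Lower Bound for Theorem 3

We label separated parameters by sign vectors, as in the stateless lower bound for nonconvex losses in Hazan (2019, section 14.3.3).

Let $x=\lambda\sqrt N$, and let $\Theta$ be the ball of radius $F/2$ in $W$. By a volume comparison, it contains at least $(2+x)^{N'}$ points at pairwise Euclidean distances at least $F/(2(2+x))$. Put

$$k=\min\{n,\lfloor N'\log_2(2+x)\rfloor\},\qquad\alpha=\frac{c_0x}{32(2+x)}.$$

Label $2^k$ of these points as $\theta_z$, for $z\in\{-1,1\}^k$, and define

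$$w_z(\theta)=\Big(\alpha-\frac\lambda{8F}\|\theta-\theta_z\|_1\Big)_+ .$$

This function is positive only on an open $L_1$ ball of radius $c_0F\sqrt N/(4(2+x))$. By the choice of $W$, these balls are disjoint.

Let $\nu_\theta$ put mass $w_z(\theta)$ on each $z$ and the remaining mass on the zero vector. For any $\theta$ and $\theta'$, at most two indices $z$ contribute to the following sum, so

$$\|\nu_\theta-\nu_{\theta'}\|_1\le2\sum_z|w_z(\theta)-w_z(\theta')|\le\frac\lambda{2F}\|\theta-\theta'\|_1.$$

Thus condition 6.1 holds. Since $\nu_{\theta_z}$ has mean $\alpha z$, lemma 5 gives

$$L_{\mathcal A}(T)\gtrsim\alpha m\sqrt{kn}\gtrsim\min(x,1)\min\big\{T,\sqrt{\tau NT\log(2+x)}\big\}.$$

## 7 Conclusion

We determined the minimax regret of the full-information problem of Ma et al. (2016) up to universal constants, with and without concavity. Under concavity, OPG with a tuned step size is minimax optimal when $\lambda\le1$. For larger $\lambda$ and long horizons, deterministic algorithms lose a factor of order $\sqrt\lambda$, while lazy randomization removes all dependence on $\lambda$.

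Two questions remain. Our trees have size exponential in $N$, and we do not know whether the rates of theorems 1 and 2 can be attained in polynomial time for large $\lambda$. Also, the lower bounds are worst-case over models, so particular classes, such as gaussian policies, may admit smaller regret.

## Appendix A: Proof of Lemma 1

We first show that for each $\delta\in(0,1)$, some set $V(\delta)\subset\Theta$ of size at most $(4/\delta)^N$ meets $(1-\delta)\theta+\delta\Theta$ for every $\theta\in\Theta$. This is trivial if $\Theta$ is a point. Otherwise, work in the affine hull of $\Theta$, which has dimension $d\le N$.

We use a classical averaging argument (Stein, 1956). By Fubini's theorem,

$$\int\operatorname{vol}\big(\Theta\cap(2v-\Theta)\big)\,dv=2^{-d}\operatorname{vol}(\Theta)^2,$$

and the integrand vanishes outside $\Theta$. After a translation, we may therefore assume that $0\in\Theta$ and that $\Theta_0=\Theta\cap(-\Theta)$ has volume at least $2^{-d}\operatorname{vol}(\Theta)$.

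Consider a subset of $(1-\delta)\Theta$ whose pairwise distances exceed $\delta$ in the norm with unit ball $\Theta_0$. The sets $v+\frac\delta2\Theta_0$ around its points are disjoint and lie in $\Theta$. It therefore has at most $(4/\delta)^d$ points. Let $V(\delta)$ be a maximal such subset. By maximality, it meets every set $(1-\delta)\theta+\delta\Theta_0$, which proves the claim.

Now put $V_j=\bigcup_{i=1}^jV(4^{-i}/\beta)$. Then

$$|V_j|\le2(4^{j+1}\beta)^N\le(32\beta)^{jN}.$$

Define $\phi_j:\Theta\to V_j$ to be the identity on $V_j$. For any other $\theta$, let $\phi_j(\theta)$ be a point of $V_j$ in $(1-\delta)\theta+\delta\Theta$, where $\delta=4^{-j}/\beta$. Condition 3.1 gives

$$\ell_t(\phi_j(\theta))\le\ell_t(\theta)+4^{-j}\qquad\text{for all }t. \tag{A.1}$$

Take $U=V_J$, which yields equation 3.2. For $1\le j\le J$, let $\mathcal C_j$ consist of the fibers of $\phi_j\circ\cdots\circ\phi_J$ on $U$. These partitions are nested, $\mathcal C_J$ consists of singletons, and $|\mathcal C_j|\le|V_j|$.

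The fiber over $v\in V_j$ contains $v$, because the sets $V_i$ increase with $i$. By equation A.1, every $u$ in that fiber satisfies $\ell_t(v)\le\ell_t(u)+\frac434^{-j}$ for all $t$. Minimizing over $u$ and summing over $t$ proves equation 3.3 for cells below the root. For the root, it follows from $0\le\ell_t\le1$. ∎

## Appendix B: Proof of Lemma 2

We use two facts. First, $\sum_{i\ge0}e^{-i/\tau}\le1+\tau\le2\tau$. Second, if $f$ has oscillation $\sup f-\inf f\le c$, then its expectations under $d$ and $d'$ differ by at most $c\,\mathrm{TV}(d,d')$.

Let $\varepsilon=\sup_s\mathrm{TV}(\pi(\cdot|s;\theta),\pi(\cdot|s;\theta'))$. Assumption 2 gives $3\tau\varepsilon\le G\|\theta-\theta'\|$. By stationarity and assumption 1,

$$\mathrm{TV}(d_\theta,d_{\theta'})\le e^{-1/\tau}\mathrm{TV}(d_\theta,d_{\theta'})+\varepsilon.$$

Hence $\mathrm{TV}(d_\theta,d_{\theta'})\le2\tau\varepsilon$ and $|\rho_t(\theta)-\rho_t(\theta')|\le3\tau\varepsilon$. Both quantities are also at most 1, so both are at most $D(\theta,\theta')$.

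Condition on the seed, so that $\theta_1,\dots,\theta_T$ are fixed, and fix a comparator $\theta$. Let $\Delta(d)$ be the return of $\theta$ minus the return of this sequence when both start from the distribution $d$.

Let $Q_t(s,a)$ be the expected reward from step $t$ to step $T$ when action $a$ is taken in state $s$ and $\theta$ is followed afterward. By assumption 1, its oscillation is at most $1+2\tau\le3\tau$. Telescoping along the trajectory of the algorithm gives

$$\Delta(d)=\sum_t\mathbb E\,h_t(s_t),\qquad h_t(s)=\int Q_t(s,a)\big(\pi(da|s;\theta)-\pi(da|s;\theta_t)\big),$$

and $|h_t|\le GF$. Together with the trivial bound $\Delta(d)\le T$, this proves $L_{\mathcal A}(T)\le\omega T$.

Changing the initial distribution changes the law of $s_t$ by at most $e^{-(t-1)/\tau}$ in total variation. By the last display, it changes $\Delta$ by at most $4\tau GF$. It also changes each of the two returns by at most $2\tau$. Therefore,

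$$\Delta(d_1)\le\Delta(d_\theta)+4\tau\omega.$$

Starting from $d_\theta$, the comparator earns exactly $\sum_t\rho_t(\theta)$. For the algorithm, let $e_t$ be the total variation distance between the law of $s_t$ and $d_{\theta_t}$. Then

$$e_1\le\omega,\qquad e_{t+1}\le e^{-1/\tau}e_t+D(\theta_t,\theta_{t+1}),$$

so $\sum_te_t\le2\tau\omega+2\tau\sum_{t<T}D(\theta_t,\theta_{t+1})$. The expected reward of the algorithm at step $t$ is at least $\rho_t(\theta_t)-e_t$. Combining these bounds and averaging over the seed proves equation 4.1. ∎

## Appendix C: Proof of Lemma 3

If $T<16K\Lambda$, the left side is at most $T\le4\sqrt{K\Lambda T}$. Assume otherwise.

**The root accounts for all costs.** Let $q_t^c$ be the distribution on leaves obtained by descending from $c$. Passing through the mixture $\sum_{c'}q_t(c'|c)\,q_{t+1}^{c'}$ shows that

$$\mathrm{TV}(q_t^c,q_{t+1}^c)\le\sum_{c'}q_t(c'|c)\,\mathrm{TV}(q_t^{c'},q_{t+1}^{c'})+\mathrm{TV}\big(q_t(\cdot|c),q_{t+1}(\cdot|c)\big).$$

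Induction from the leaves then gives

$$x_t(c)\ge\langle\ell_t,q_t^c\rangle+2K\,\mathrm{TV}(q_t^c,q_{t+1}^c). \tag{C.1}$$

It therefore suffices to bound $\sum_tx_t$ at the root.

**One node.** Put $\alpha_j=2K\eta_j=\epsilon_j/8$, so that $\sum_j\alpha_j<1/4$. Fix $c\in\mathcal C_{j-1}$, and define

$$b_t=\min_{u\in c}\ell_t(u),\qquad v_t(c')=x_t(c')-b_t,\qquad\hat v_t=\sum_{c'}q_t(c'|c)\,v_t(c').$$

Equation C.1 implies $v_t\ge0$. Replacing $x_t$ by $v_t$ does not change the update, and the normalizing constant is then at most 1. Hence

$$q_t(c'|c)-q_{t+1}(c'|c)\le\eta_j\,q_t(c'|c)\,v_t(c').$$

The total variation of the update is thus at most $\eta_j\hat v_t$, and

$$x_t(c)-b_t\le(1+\alpha_j)\hat v_t. \tag{C.2}$$

In particular, $x_t(c)\le(1+\alpha_j)\max_{c'}x_t(c')$. By induction, all values of $x_t$ and $v_t$ are at most $e^{1/4}<2$.

For $v\in[0,2]$, we have $\eta_jv\le\alpha_j$, and so

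$$e^{-\eta_jv}\le\frac1{1+\eta_jv}\le1-\frac{\eta_jv}{1+\alpha_j}.$$

At step $t$, the potential $\sum_{c'}\exp(-\eta_j\sum_{i<t}v_i(c'))$ is therefore multiplied by at most $\exp(-\eta_j\hat v_t/(1+\alpha_j))$. Its initial value is at most $e^{j\Lambda}$. Comparing its final value with any one of its terms and using equation C.2, we obtain, for every child $c'$,

$$\sum_t\big(x_t(c)-b_t\big)\le(1+\alpha_j)^2\Big(\sum_tv_t(c')+\frac{j\Lambda}{\eta_j}\Big). \tag{C.3}$$

**Summing over levels.** Define

$$\mathcal E_j=\max_{c\in\mathcal C_j}\Big[\sum_tx_t(c)-\min_{u\in c}\sum_t\ell_t(u)\Big],$$

so that $\mathcal E_J=0$. For $c\in\mathcal C_{j-1}$, let $w\geq0$ be the left side of equation 3.3. Choose the child $c'$ that contains a best leaf of $c$. Then $\sum_tv_t(c')\le w+\mathcal E_j$.

Subtract $w$ from both sides of equation C.3. Since $((1+\alpha_j)^2-1)w\le3\alpha_jw\le2^{1-j-J}T$, we get

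$$\mathcal E_{j-1}\le2^{1-j-J}T+(1+\alpha_j)^2\big(\mathcal E_j+16K\Lambda\,j\,2^{J-j}\big).$$

Using $\prod_j(1+\alpha_j)^2<2$ and $\sum_jj2^{-j}\le2$ yields

$$\mathcal E_0\le4\cdot2^{-J}T+64K\Lambda2^J.$$

Equation 3.2 adds at most $2^{-J}T$. By equation 3.4, the total is at most $(20+32)\sqrt{K\Lambda T}$. ∎

## Appendix D: Proof of Lemma 4

The case $T<16K\Lambda$ is again immediate. Otherwise, note that $B$ is the Bregman divergence of the strictly convex function

$$q\mapsto\sum_{j=1}^J\frac{4K}{\epsilon_j}\sum_{c\in\mathcal C_j}q(c)\log q(c)+\gamma\|\bar\theta(q)\|^2.$$

The entropy at level $J$ forces the minimizer in equation 3.5 to have full support. First-order optimality then gives, for every $q$,

$$\langle\tilde\ell_t,q_{t+1}\rangle+B(q_{t+1},q_t)\le\langle\tilde\ell_t,q\rangle+B(q,q_t)-B(q,q_{t+1}). \tag{D.1}$$

For $f\ge0$ and $\eta>0$, the variational formula for relative entropy and the inequality $e^{-v}\le1-v+v^2/2$ give

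$$\langle f,q'\rangle+\frac{\mathrm{KL}(q'\|q)}\eta\ge-\frac1\eta\log\langle e^{-\eta f},q\rangle\ge\langle f,q\rangle-\frac\eta2\langle f^2,q\rangle.$$

We have $\tilde\ell_t=b_{t,0}+\sum_j(1+\epsilon_j)y_{t,j}$, where $b_{t,0}$ is constant and $y_{t,j}$ is constant on each cell of $\mathcal C_j$. Apply the last display on $\mathcal C_j$ with $f=(1+\epsilon_j)y_{t,j}$ and $\eta=\epsilon_j/(4K)$, noting that $f^2\le4y_{t,j}$. Put

$$\kappa_t=\langle\tilde\ell_t-\ell_t,q_t\rangle=\sum_j\epsilon_j\langle y_{t,j},q_t\rangle\ge0.$$

Summing over $j$ gives

$$\langle\tilde\ell_t,q_{t+1}\rangle+B(q_{t+1},q_t)\ge\langle\tilde\ell_t,q_t\rangle-\frac{\kappa_t}{2K}+\gamma\|\theta_{t+1}-\theta_t\|^2. \tag{D.2}$$

We combine equations D.1 and D.2 twice. With $q=q_t$, they give

$$K\gamma\|\theta_{t+1}-\theta_t\|^2\le\kappa_t/2.$$

With $q$ equal to the point mass $\delta_u$, and using $K\ge1$, they give

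$$\langle\ell_t,q_t\rangle+\kappa_t/2\le\tilde\ell_t(u)+B(\delta_u,q_t)-B(\delta_u,q_{t+1}).$$

By convexity, $\ell_t(\theta_t)\le\langle\ell_t,q_t\rangle$. Summing over $t$, we obtain

$$\sum_t\ell_t(\theta_t)+K\gamma\sum_t\|\theta_{t+1}-\theta_t\|^2\le\sum_t\tilde\ell_t(u)+B(\delta_u,q_1).$$

Let $u$ minimize $\sum_t\ell_t$ over $U$. It is also a best leaf in every cell that contains it. Since $y_{t,j}(u)\le\ell_t(u)-b_{t,j-1}(u)$, equation 3.3 gives

$$\sum_t\big(\tilde\ell_t(u)-\ell_t(u)\big)\le\sum_j\epsilon_j\,\tfrac{16}3\,4^{-j}T\le\tfrac{16}3\,2^{-J}T.$$

Every level-$j$ cell has mass at least $e^{-j(j+1)\Lambda/2}$ under $q_1$. As $\sum_jj(j+1)2^{-j}\le8$,

$$B(\delta_u,q_1)\le16K\Lambda2^J+\gamma F^2.$$

Equation 3.2 adds at most $\frac122^{-J}T$. By equation 3.4, the left side of the lemma is thus at most

$$6\cdot2^{-J}T+16K\Lambda2^J+\gamma F^2\le32\sqrt{K\Lambda T}+\gamma F^2.$$

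Finally, $\Lambda=N\log32$ and $32\sqrt{\log32}<60$. ∎

## Appendix E: Proof of Lemma 5

Let $j(b)$ cycle through $1,\dots,k$. Take $f_b=\sigma_b\,\xi^{(j(b))}$, where the $\sigma_b$ are independent uniform signs.

For $t\in I_{b+1}$, the quantity $r_t(s_t,a_t)-\frac12$ is $\sigma_b$ times a function of the reset coins and the actions in $I_{b-1}\cup I_b$. These actions are taken before any reward involving $\sigma_b$ is revealed. The coins and these actions are therefore jointly independent of $\sigma_b$. Averaged over the signs, every algorithm earns exactly $T/2$.

For each realization of the signs, choose $z^{(j)}$ to agree in sign with $\sum_{b:j(b)=j}\sigma_b$. Equation 6.2 gives

$$\sup_\theta R_\theta(T)\ge\frac T2+\frac{p_0m\alpha}2\sum_{j=1}^k\Big|\sum_{b:j(b)=j}\sigma_b\Big|.$$

A sum of $l$ independent signs has second moment $l$ and fourth moment at most $3l^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{l/3}$. Each inner sum has $l\ge\lfloor n/k\rfloor\ge n/(2k)$ terms.

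The average regret is thus at least $\frac12p_0m\alpha\sqrt{kn/6}$, and some fixed choice of signs gives at least this value. ∎

## Appendix F: Proof of Lemma 6

Let $h=\lfloor\min\{l^{1/3},(\mu l)^{1/4}\}\rfloor$, so that $1\le h\le l/2$. Write

$$H_b=g_1+\dots+g_b,\qquad e_b=z_b-H_{b-1}/h^2,$$

with $H_0=0$. Call round $b$ *active* if $|H_{b-1}|<h^2$. In an active round, choose $g_b=-1$ if $e_b>0$ and $g_b=1$ otherwise. In any other round, choose $g_b=0$. Then $|H_b|\le h^2$ for all $b$.

In an active round, $g_bz_b=g_bH_{b-1}/h^2-|e_b|$. Moreover,

$$\sum_bg_bH_{b-1}\le H_l^2/2\le h^2|H_l|/2.$$

The left side of the lemma is therefore at least

$$\frac{|H_l|}2+\sum_{b\text{ active}}|e_b|+\sum_{b=2}^l\min\{1,\mu|z_b-z_{b-1}|\}. \tag{F.1}$$

If some round is inactive, then $|H_l|=h^2$, and expression F.1 is at least $h^2/2$.

Suppose instead that all rounds are active. The choice of $g_b$ gives

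$$|e_{b+1}|\ge|e_b|+h^{-2}-|z_{b+1}-z_b|.$$

Consider a window of $2h$ consecutive rounds, and let $V$ be the total movement of $z$ inside it.

- If $V\ge1/(2h)$, the movement terms of the window sum to at least $\min\{1,\mu/(2h)\}$.
- If $V<1/(2h)$, then $|e_b|\ge1/(2h)$ in each of its last $h$ rounds. These terms sum to at least $1/2$.

Each window thus contributes at least $\frac12\min\{1,\mu/h\}$. There are $\lfloor l/(2h)\rfloor\ge l/(4h)$ disjoint windows, so expression F.1 is at least

$$\tfrac18\min\{l/h,\ \mu l/h^2\}\ge h^2/8.$$

The lemma follows from $h\ge\frac12\min\{l^{1/3},(\mu l)^{1/4}\}$. ∎
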